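# Ruling Out Augmentation Leaks with Gaussian Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmenting the inputs of a GAN discriminator is safe when different image distributions stay different after augmentation. The central criterion of Karras et al. says that this holds for a random element of an abelian transformation group whenever the distribution of the element has a zero-free Fourier transform. Their derivation constructs an inverse. That is easy for finite groups, but needs Wiener's lemma for integer translations and fails for continuous ones. We give one short, self-contained proof for all of these groups, with no inverse and no appeal to Wiener's theorems. It rests on the observation that a wide modulated Gaussian halves every bounded solution of the associated convolution equation. We also prove the companion result on cutout in a few lines, and show that its stated extension to arbitrary projections is false.

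## 1 Introduction

Adaptive discriminator augmentation [5] trains generative adversarial networks (GAN) on small datasets by randomly transforming both real and generated images. Training can then only match the two transformed distributions. If this does not force the original distributions to match, the augmentation is said to *leak*.

Bora et al. [1] related this question to the invertibility of an operator on distributions. Tran et al. [10] showed that a single differentiable invertible transformation preserves the Jensen–Shannon divergence. The harder case is a random choice among transformations, which can destroy information even if each of them is reversible. Karras et al. [5, Appendix C] address it in a series of unnumbered claims, which we collect as their main theorem. **The following augmentations do not leak, and neither does any finite composition of them:**

1. **an invertible deterministic mapping;**
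2. **a random element of a finite product of cyclic groups, circles and real lines, if its distribution has a zero-free Fourier transform;**
3. **independent additive noise, in any basis, if its characteristic function has no zeros;**
4. **zeroing a random subset of the coordinates, if the identity is chosen with positive probability.**

The substance lies in item 2. In this paper, we prove it for every measurable action and every distribution satisfying the hypothesis, using only basic measure theory and the uniqueness of Fourier transforms. The other items take a few lines each.

Item 4 is introduced in [5] for coordinate masks, but then formulated for arbitrary idempotent mappings. That formulation has a three-pixel counterexample. We prove it for commuting projections, which include all masks, and determine the correct statement for arbitrary ones in Appendix A.

## 2 Leaks and null spaces

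**Notation** Images $X$ belong to $\mathbb R^N$ or, for idealized group actions, to any space with a countably generated $\sigma$-algebra. Bold letters denote finite signed measures on this space. An augmentation acts on them by a linear operator $\mathcal T$, which sends the distribution of its input to that of its output. The identity operator is $\mathcal I$.

### 2.1 A trivial null space prevents leaks

Following [5], we call $\mathcal T$ *invertible* if $\mathcal T\mathbf n=0$ implies $\mathbf n=0$. Taking $\mathbf n=\mathbf x-\mathbf y$ shows that $\mathcal T\mathbf x=\mathcal T\mathbf y$ then forces $\mathbf x=\mathbf y$. Since injective maps compose to injective maps, **invertible augmentations and their compositions do not leak.**

A deterministic mapping with a measurable inverse is undone by applying that inverse, which gives item 1. It remains to show that the operators in items 2–4 are invertible.

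### 2.2 The cost of an explicit inverse

Suppose a group element is drawn from a distribution $\mu$. For a finite cyclic group, Karras et al. undo the augmentation with a signed mixture of group elements whose Fourier transform is $1/\hat\mu$. They treat the other groups by analogy.

On $\mathbb Z$, however, the weights of this mixture must be shown to be summable, which is exactly Wiener's $1/f$ lemma [11]. On $\mathbb R$ with Gaussian $\mu$, the function $1/\hat\mu$ is unbounded, so no finite signed measure has it as its transform. We therefore work directly with the null space.

## 3 Invertibility without inverses

### 3.1 Transformation groups

Let $\Gamma=K\times\mathbb Z^a\times\mathbb R^b$, where $K$ is a finite product of finite cyclic groups and circles. This covers every finitely generated abelian group, as well as the continuous abelian groups considered in [5]. We write $\Gamma$ additively and use the Haar measure $dg$ that gives $K$ mass one.

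Let $\Gamma$ act by a jointly measurable map $(g,X)\mapsto gX$, and let $\mathcal G_g$ be the operator induced by $X\mapsto gX$. For a probability measure $\mu$ on $\Gamma$, define

$$
\mathcal T=\int\mathcal G_h\,d\mu(h),\qquad \hat\mu(\chi)=\int\overline{\chi(h)}\,d\mu(h),
$$

where $\chi$ ranges over the characters of $\Gamma$. We show that **if $\hat\mu$ has no zeros, then $\mathcal T$ is invertible.**

**From measures to functions** Suppose $\mathcal T\mathbf n=0$. For a measurable set of images $S$, the bounded measurable function $\varphi(g)=\mathbf n(gS)$ satisfies

$$
(\mu*\varphi)(g)=\int\varphi(g-h)\,d\mu(h)=(\mathcal T\mathbf n)(gS)=0\qquad\text{for all }g. \tag{1}
$$

Call any bounded measurable $\varphi:\Gamma\to\mathbb C$ with $\mu*\varphi=0$ a *solution*. It suffices to show that every solution vanishes almost everywhere. Indeed, some single $g$ then has $\mathbf n(gS)=0$ for all $S$ in a countable generating algebra. This gives $\mathcal G_{-g}\mathbf n=0$, and hence $\mathbf n=0$.

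For this statement about solutions, we may replace each factor $\mathbb Z$ by $\mathbb R$. Keep the same $\mu$, and extend $\varphi$ by rounding the new real coordinates down. Rounding commutes with integer shifts, so $\varphi$ remains a solution, and the extension vanishes almost everywhere only if the original does. Characters restrict to characters, so $\hat\mu$ remains zero-free. Thus we take $\Gamma=K\times\mathbb R^d$ and write $g=(z,u)$.

**Wide windows shrink solutions** Let $w_t(g)=(2\pi t)^{-d/2}e^{-|u|^2/(2t)}$. For any character $\chi$,

$$
\big(\mu*(\chi w_t)-\hat\mu(\chi)\,\chi w_t\big)(g)=\int\chi(g-h)\,\big[w_t(g-h)-w_t(g)\big]\,d\mu(h). \tag{2}
$$

The $L^1$ norm of this function is at most

$$
\varepsilon_t=\int\|w_t(\cdot-h)-w_t\|_1\,d\mu(h).
$$

The integrand is at most 2. By rescaling, it is the $L^1$ distance between the standard Gaussian and its shift by $t^{-1/2}$ times the $\mathbb R^d$ component of $h$. So $\varepsilon_t\to0$ as $t\to\infty$, by dominated convergence.

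Now convolve Eq. 2 with a solution $\varphi$. The first term drops out because $\mu*\varphi=0$, leaving

$$
|\hat\mu(\chi)|\;\|(\chi w_t)*\varphi\|_\infty\le\varepsilon_t\,\|\varphi\|_\infty, \tag{3}
$$

where $\|\cdot\|_\infty$ is the supremum norm. Moreover, $(\chi w_t)*\varphi$ is again a solution, since convolutions commute.

**Repeated shrinking leaves nothing** Fix $\chi$, and put $\chi_\xi(g)=\chi(g)e^{i\xi\cdot u}$ for $\xi\in[-1,1]^d$. The continuous function $|\hat\mu(\chi_\xi)|$ has a positive minimum on this cube. Fix $t$ so large that $\varepsilon_t$ is at most half of that minimum. By Eq. 3, convolution with any $\chi_\xi w_t$ at least halves the norm of every solution.

Apply this convolution $m$ times to $\varphi$. Gaussian variances add, so the result is $(\chi_\xi w_{mt})*\varphi$. Evaluating it at the origin gives

$$
\left|\int\overline{\chi(g)}\,e^{-i\xi\cdot u}\,e^{-|u|^2/(2mt)}\,\varphi(g)\,dg\right|\le(2\pi mt)^{d/2}\,2^{-m}\,\|\varphi\|_\infty. \tag{4}
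$$

Average the integral over $\xi$ with the triangular density $\prod_j(1-|\xi_j|)$. The bound is unchanged, and $e^{-i\xi\cdot u}$ is replaced by

$$
k(u)=\prod_{j=1}^d\left(\frac{\sin(u_j/2)}{u_j/2}\right)^2,
$$

which is integrable and positive almost everywhere. As $m\to\infty$, the bound tends to zero, and dominated convergence yields

$$
\int\overline{\chi(g)}\,k(u)\,\varphi(g)\,dg=0.
$$

Since $\chi$ was arbitrary, the integrable function $k\varphi$ has zero Fourier transform. Hence $\varphi=0$ almost everywhere, which proves item 2. ∎

### 3.2 Noise, filters, and skipping

Additive noise is the action of $\Gamma=\mathbb R^N$ on itself by translation, and a change of basis only composes it with invertible mappings. Therefore **independent noise with a zero-free characteristic function is invertible in any basis**, which is item 3. The image filters, as modeled in [5], are also a group action: $u\in\mathbb R^b$ multiplies the coefficients in frequency band $j$ by $e^{u_j}$.

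Executing a group augmentation only with probability $p$ replaces $\hat\mu$ by $1-p+p\hat\mu$. Consequently, **if $\hat\mu\ge0$, the augmentation is invertible for every $p<1$.** This applies in the following cases:

- For uniform flips and rotations, $\hat\mu$ takes only the values 0 and 1.
- For centered normal translations and log-normal scalings or gains, $\hat\mu$ is a Gaussian.
- For Gaussian noise with a random magnitude $\sigma$, conditioning on $\sigma$ gives $\hat\mu(\omega)=\mathbb E\,e^{-\sigma^2|\omega|^2/2}>0$.

The last line replaces the calculation in [5] with Bessel functions and the Fourier slice theorem, and allows any distribution of $\sigma$.

### 3.3 Random projections

Consider the mixture

$$
\mathcal T=p_0\mathcal I+\sum_{j=1}^Jp_j\mathcal P_j,\qquad \mathcal P_j^2=\mathcal P_j,\qquad p_0>0, \tag{5}
$$

and assume that the $\mathcal P_j$ commute. This holds for cutout [3] and all other masks, because the order in which coordinates are zeroed is irrelevant.

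We use the standard construction of a common eigenvector. Suppose $\mathcal T\mathbf n=0$ with $\mathbf n\ne0$. For $j=1,\dots,J$ in turn, replace $\mathbf n$ by $\mathcal P_j\mathbf n$ unless the latter is zero. After step $j$ we have $\mathcal P_j\mathbf n\in\{0,\mathbf n\}$. By commutativity, each step preserves the earlier such relations, as well as $\mathcal T\mathbf n=0$. At the end, $\mathbf n$ is still nonzero, yet

$$
0=\mathcal T\mathbf n=\Big(p_0+\sum_{j\ge1:\ \mathcal P_j\mathbf n=\mathbf n}p_j\Big)\mathbf n,
$$

a contradiction. Hence **a mixture of commuting projections is invertible if it includes the identity with positive probability.** This proves item 4 and completes the theorem. ∎

Unlike the arguments in [1, Theorem 5.4] and [5], this one does not require discrete pixel values.

**Idempotence alone is not enough** On $\mathbb R^3$, define the linear projections

$$
f_j(X)=\Big(X_j-\sum_{i\ne j}X_i\Big)e_j. \tag{6}
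$$

Then $f_j(e_j)=e_j$, and $f_j(e_i)=-e_j$ for $i\ne j$. Choose uniformly among $f_1,f_2,f_3$ and the identity. Let $\mathbf x$ be uniform on $\{e_1,e_2,e_3\}$, and let $\mathbf y$ be uniform on their negatives. Since $\mathcal T\delta_{e_i}=\frac12\delta_{e_i}+\frac14\sum_{j\ne i}\delta_{-e_j}$, and likewise with all signs reversed,

$$
\mathcal T\mathbf x=\tfrac12(\mathbf x+\mathbf y)=\mathcal T\mathbf y.
$$

This is a leak on a space of six images.

The step that fails in [5] is the inequality $\langle\mathbf n,\mathcal P_j\mathbf n\rangle\ge0$, and it fails even for cutout. If a projection sends $X$ to $Y\ne X$, then $\mathbf n=2\delta_X-\delta_Y$ has $\mathcal P\mathbf n=\delta_Y$, and their usual inner product is $-1$.

## 4 Comparison with earlier proofs

For finite groups the calculation in [5] is already short. We are not aware of a published completion for the remaining groups. One can be assembled from Eq. 1 and a proof of Wiener's Tauberian theorem [11], because the vanishing of bounded solutions is a form of that theorem. Section 3.1 proves this form from scratch, so the proofs of Wiener's theorems are the appropriate baseline.

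| Approach | Main ingredients |
|---|---|
| Localization [11], [9, Ch. 9] | Kernels with locally constant transforms, local division by a convergent series, and patching over frequencies |
| Korevaar [6] | Fourier transforms of distributions |
| Banach algebras and operators [2, 7] | Spectral theory, resting on complex analysis |
| Esterle [4] | The heat semigroup at complex times and the Ahlfors–Heins theorem |
| Newman [8], for the $1/f$ lemma on $\mathbb Z$ | Approximation by trigonometric polynomials, a derivative bound, and a series for $1/f$ |
| Section 3.1 | One inequality (Eq. 3), iterated and averaged |

Several of our ingredients come from these works. The near-invariance of a wide kernel in Eq. 2 is the estimate behind the localization proof [9, Lemma 9.2], which is the closest relative of ours. Esterle already brought the Gaussian semigroup to this problem. Playing geometric decay against a polynomial loss is the mechanism of Newman's proof, and $k$ is Fejér's kernel.

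What we have not seen before is the iteration of Eq. 3 on the solutions themselves. Each repetition gains a factor of two while merely widening the same Gaussian, and this makes division and patching unnecessary. It also handles all dimensions and the compact factor at once, with no assumption that $\mu$ has a density or moments.

## 5 Conclusions

We have shown that the Fourier criterion for non-leaking augmentations follows from a single estimate for Gaussian windows, for finite, discrete, compact, and continuous groups alike. Noise and filtering are special cases, and masks need only a common eigenvector.

Like the analysis in [5], ours concerns exact group actions and exact equality of distributions. It does not account for resampling, image boundaries, or finite training. The Fourier hypothesis must also be checked for each sampling distribution. For example, uniform shifts over a bounded range have a transform that changes sign, so skipping alone does not ensure the hypothesis for all $p<1$.

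## References

[1] A. Bora, E. Price, and A. G. Dimakis. AmbientGAN: Generative models from lossy measurements. In *Proc. ICLR*, 2018.

[2] T. Coquand and B. Spitters. Constructive theory of Banach algebras. arXiv:1002.4011, 2010.

[3] T. DeVries and G. W. Taylor. Improved regularization of convolutional neural networks with cutout. arXiv:1708.04552, 2017.

[4] J. Esterle. A complex-variable proof of the Wiener tauberian theorem. *Ann. Inst. Fourier*, 30(2):91–96, 1980.

[5] T. Karras, M. Aittala, J. Hellsten, S. Laine, J. Lehtinen, and T. Aila. Training generative adversarial networks with limited data. In *Proc. NeurIPS*, 2020. arXiv:2006.06676.

[6] J. Korevaar. Distribution proof of Wiener's Tauberian theorem. *Proc. Amer. Math. Soc.*, 16:353–355, 1965.

[7] J. van Neerven. *Functional Analysis*. Cambridge University Press, 2022. arXiv:2112.11166.

[8] D. J. Newman. A simple proof of Wiener's $1/f$ theorem. *Proc. Amer. Math. Soc.*, 48:264–265, 1975.

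[9] W. Rudin. *Functional Analysis*. McGraw-Hill, 2nd edition, 1991.

[10] N.-T. Tran, V.-H. Tran, N.-B. Nguyen, T.-K. Nguyen, and N.-M. Cheung. On data augmentation for GAN training. arXiv:2006.05338, 2020.

[11] N. Wiener. Tauberian theorems. *Ann. of Math.*, 33(1):1–100, 1932.

## A Additional results

The proof of the main theorem does not depend on this appendix.

**Two-sided inverses for discrete groups** For finitely generated $\Gamma$, Section 3.1 also yields the inverse operator sought in [5]. A bounded functional annihilating $\mu*\ell^1(\Gamma)$ has the form $q\mapsto\sum_gq(g)\varphi(-g)$ with $\varphi$ a solution, so it is zero. By the Hahn–Banach theorem, some real $q\in\ell^1(\Gamma)$ therefore satisfies $\|\delta_0-\mu*q\|_1<1$. The series

$$
r=q*\sum_{m\ge0}(\delta_0-\mu*q)^{*m}
$$

converges in $\ell^1$, and $\mu*r=\delta_0$. Thus **$\sum_gr(g)\mathcal G_g$ is a bounded two-sided inverse of $\mathcal T$.**

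**Orthogonal projections** The inner product idea of [5] works if it is applied to moments. Suppose the $\mathcal P_j$ in Eq. 5 come from orthogonal projection matrices $A_j$ on $\mathbb R^N$, which need not commute. Let $\mathcal T\mathbf n=0$, where $\mathbf n$ has bounded support. The moment tensors $M_m=\int X^{\otimes m}\,d\mathbf n(X)$ satisfy

$$
p_0M_m+\sum_{j\ge1}p_jA_j^{\otimes m}M_m=0.
$$

Each $A_j^{\otimes m}$ is an orthogonal projection, so pairing with $M_m$ gives $p_0|M_m|^2\le0$. All moments vanish, and $\mathbf n=0$ by the Weierstrass approximation theorem. Hence **for bounded pixel values, a mixture of orthogonal projections with $p_0>0$ does not leak.**

**Arbitrary projections** Suppose the $\mathcal P_j$ come from measurable idempotent maps $f_j$ of $\mathbb R^N$, and discard those with $p_j=0$. Let $p_0\ge\frac12$ and $\mathcal T\mathbf n=0$. Write $\mathbf n=s\,|\mathbf n|$, where $s$ is measurable with values $\pm1$. Integrating $s$ against $\mathcal T\mathbf n$ gives

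$$
0=\int\Big[(2p_0-1)+\sum_{j\ge1}p_j\big(1+s(X)\,s(f_j(X))\big)\Big]\,d|\mathbf n|(X).
$$

The integrand is nonnegative, and it is positive on the set $F$ of images fixed by at least one $f_j$. Hence $|\mathbf n|(F)=0$. On the other hand, every $f_j$ maps into $F$, so $p_0\mathbf n=-\sum_{j\ge1}p_j\mathcal P_j\mathbf n$ is concentrated on $F$. Therefore $\mathbf n=0$.

Now let $0<p_0<\frac12$, and choose $N\ge3$ with $Np_0/(N-2)\le1-p_0$. Give each of the $N$ maps defined by Eq. 6 on $\mathbb R^N$ probability $p_0/(N-2)$. Give the identity probability $p_0$, and the zero map the remainder. For $\mathbf x$ uniform on the basis vectors and $\mathbf y$ uniform on their negatives,

$$
\sum_{j=1}^N\mathcal P_j(\mathbf x-\mathbf y)=-(N-2)(\mathbf x-\mathbf y).
$$

The zero map annihilates $\mathbf x-\mathbf y$, so $\mathcal T(\mathbf x-\mathbf y)=0$. Thus **idempotence alone guarantees the absence of leaks in all dimensions exactly when $p_0\ge\frac12$.**
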